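# Admissibility of the Subspace Information Criterion for Comparing Linear Learning Methods under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection rests on estimating how much the generalization errors of two models differ. For kernel regression with linear learning methods, the subspace information criterion (SIC) estimates such differences without bias, even in an infinite dimensional reproducing kernel Hilbert space (RKHS). Its variance can be large, and adding a bias has been suggested as a remedy.

We study when a modified criterion can estimate the realized error differences better than SIC without being worse, in mean squared error, for any pair of candidates or any target function in the RKHS. We assume Gaussian noise of known variance and an invertible kernel matrix.

For two learning matrices we give a complete answer. No improvement exists if and only if their difference has all its eigenvalues on the imaginary axis and its Jordan block sizes satisfy $\sum_j k_j(k_j-1)/2\le 2$. For kernel ridge regression with a fixed positive definite regularizer, all comparisons between ridge parameters can be improved at once. In contrast, when there are at least two training examples and the regularizer ranges over a connected open set of positive definite matrices, SIC cannot be improved at all, although each comparison taken alone can be. Finally, when the difference of two learning matrices has its spectrum in the closed right half-plane but not entirely on the imaginary axis, we find the sharp size of the improvement that can be guaranteed for all strong signals.

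**Keywords:** Model selection, subspace information criterion, kernel ridge regression, loss estimation, admissibility, finite sample statistics.

## 1. Introduction

A model selection criterion is used by comparing its values on different candidates. An error shared by all the values is harmless, so what matters is the accuracy of their differences.

The subspace information criterion (SIC) of Sugiyama and Ogawa (2001) estimates the generalization error measured in the norm of a reproducing kernel Hilbert space (RKHS). Sugiyama and Müller (2002) showed that, once a model-independent term is discarded, SIC is unbiased in any RKHS and for any linear learning method. Among the directions they left open are aiming at the error realized on the given data rather than its average over the noise, and stabilizing SIC by a small bias. Sugiyama et al. (2004) later proposed a regularized SIC. The instability of related criteria in inverse problems is discussed by Golubev (2010) and Lucka et al. (2018).

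The closest theory is that of loss estimation. Johnstone (1988) proved that the unbiased estimate of the loss of the usual estimator of a normal mean can be uniformly improved in five or more dimensions. Fourdrinier and Wells (2012) survey the subsequent work, and Matsuda (2022) obtains such improvements for Akaike's criterion and its corrected version. These results concern the whole loss of one estimator, and typically rest on a second order differential inequality. For the difference of two losses, Bellec and Zhang (2021) evaluate the mean squared error of the unbiased estimate. We know of no published characterization of when that estimate can be improved, for a general pair of linear methods or for a family of them.

In a difference, the second order term cancels, and the remaining inequality has no nonzero smooth solution. In this paper, we show that improvements often exist nevertheless, and we locate their limits. Assuming Gaussian noise of known variance and an invertible kernel matrix, we classify all pairs of learning matrices (Theorem 1). We then show that the choice of a ridge parameter admits a simultaneous improvement of all comparisons (Theorem 2), whereas the choice of a regularization matrix from an open connected set admits none (Theorem 3). Theorem 4 gives, under a spectral condition, the best improvement that can be guaranteed for strong signals.

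Section 2 formulates the problem and Section 3 recalls SIC. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices, and Table 1 lists the main symbols.

Table 1: Nomenclature

| Symbol | Meaning |
|---|---|
| $\ell$, $K$ | Number of training examples, kernel matrix |
| $y$, $z$ | Noisy and noiseless sample value vectors |
| $X$, $A$ | Learning matrix, difference of two learning matrices |
| $T$, $\lambda$ | Regularization matrix, ridge parameter |
| $\mathrm E_z$ | Expectation over the noise for a given $z$ |
| $\gamma$, $G_A[\gamma]$ | Correction to SIC and its gain |
| $D_A\gamma(y)$ | $\langle Ay,\nabla\gamma(y)\rangle$ |

## 2. Problem Formulation

Let $\mathcal H$ be an RKHS with kernel $K(\cdot,\cdot)$. At fixed sample points $x_1,\dots,x_\ell$ we observe

$$y=z+\epsilon,\qquad z=(f(x_1),\dots,f(x_\ell))^\top,\qquad \epsilon\sim N(0,\sigma^2I),$$

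where $f\in\mathcal H$ is unknown and $\sigma^2>0$ is known. The kernel matrix $K=(K(x_i,x_j))_{i,j}$ is assumed invertible, so $z$ ranges over all of $\mathbb R^\ell$. All four theorems are stated under these assumptions.

A *learning matrix* $X\in\mathbb R^{\ell\times\ell}$ defines $\hat f_X=\sum_i (Xy)_iK(\cdot,x_i)$. The main example is kernel ridge regression with a symmetric positive definite regularizer $T$:

$$X=(K^2+\lambda T)^{-1}K,\qquad\lambda>0. \tag{1}$$

The essential part of the realized generalization error is

$$\mathrm{Err}_X=\|\hat f_X-f\|_{\mathcal H}^2-\|f\|_{\mathcal H}^2=\langle KXy,Xy\rangle-2\langle Xy,z\rangle .$$

A *criterion* $C$ on a family $\mathcal M$ of learning matrices assigns a measurable function $C_X(y)$ to each $X\in\mathcal M$. We assess it on a pair of candidates by

$$\mathrm{MSE}_C(X,X';z)=\mathrm E_z\big[\{(C_X-C_{X'})-(\mathrm{Err}_X-\mathrm{Err}_{X'})\}^2\big].$$

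The pair $(X,0)$ covers the estimation of $\mathrm{Err}_X$ itself.

## 3. Subspace Information Criterion and Its Corrections

For invertible $K$, Sugiyama and Müller (2002, Eq.(22)) express SIC as

$$\mathrm{SIC}_X=\langle KXy,Xy\rangle-2\langle Xy,y\rangle+2\sigma^2\operatorname{tr}X .$$

We call $C$ *never worse* than SIC if $\mathrm{MSE}_C\le\mathrm{MSE}_{\rm SIC}$ for all $X,X'\in\mathcal M$ and all $z$. We call SIC *admissible on* $\mathcal M$ if every such $C$ satisfies

$$C_X-C_{X'}=\mathrm{SIC}_X-\mathrm{SIC}_{X'}\quad\text{almost everywhere, for each pair }X,X'.$$

By rescaling, we take $\sigma=1$ in the rest of this section and in the proofs. Write $C_X=\mathrm{SIC}_X+2\gamma_X$. For a given pair, put

$$A=X-X',\qquad\gamma=\gamma_X-\gamma_{X'},\qquad S_A=\langle Ay,y-z\rangle-\operatorname{tr}A.$$

Then $\mathrm{MSE}_C=4\mathrm E_z(S_A-\gamma)^2$. When this is finite, $\mathrm{MSE}_{\rm SIC}-\mathrm{MSE}_C$ is four times the *gain*

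$$G_A[\gamma](z)=\mathrm E_z[2\gamma S_A-\gamma^2].$$

Since $G_A[\gamma/2]=G_A[\gamma]/2+\mathrm E_z\gamma^2/4$, halving a nonzero never-worse correction gives a strict improvement at every $z$. Our definition therefore agrees with the usual notion of admissibility.

We need four standard facts. First, $\mathrm E_zS_A^2=\|Az\|^2+\operatorname{tr}(AA^\top)+\operatorname{tr}A^2$. Hence a never-worse correction satisfies

$$(\mathrm E_z\gamma^2)^{1/2}\le 2(\mathrm E_zS_A^2)^{1/2}\le c_\ell\|A\|(1+\|z\|). \tag{2}$$

Second, if $\gamma$ is smooth and $\gamma,\nabla\gamma$ grow at most polynomially, Gaussian integration by parts (Stein, 1981) gives

$$G_A[\gamma](z)=\mathrm E_z[2D_A\gamma-\gamma^2]. \tag{3}$$

Third, for any $\gamma$ obeying Eq.(2), the function $\Gamma(z)=\mathrm E_z\gamma$ is smooth. Differentiating the Gaussian density gives

$$\mathrm E_z[\gamma S_A]=L_A\Gamma(z):=\langle Az,\nabla\Gamma\rangle+\operatorname{tr}(A\nabla^2\Gamma). \tag{4}$$

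Fourth, let $z\sim N(z_0,\Sigma-I)$ with $\Sigma\succeq I$. Then $y\sim N(z_0,\Sigma)$ and $\mathrm E[y-z\mid y]=\Sigma^{-1}(y-z_0)$. For $\gamma$ obeying Eq.(2), the average gain is thus

$$\mathrm E\,G_A[\gamma](z)=\mathrm E_{y\sim N(z_0,\Sigma)}[2\gamma s-\gamma^2],\qquad s(y)=\langle Ay,\Sigma^{-1}(y-z_0)\rangle-\operatorname{tr}A. \tag{5}$$

The integrand in Eq.(3) cannot be nonnegative everywhere unless $\gamma=0$. Indeed, $b(t)=\gamma(e^{tA}y)$ would satisfy $2b'\ge b^2$ on $\mathbb R$, and a nonzero solution blows up forward or backward in time. The corrections below therefore have to exploit the averaging over the noise.

## 4. Limits to the Improvement of SIC

In this section, we treat a single comparison, then whole families, and finally the size of the gain.

### 4.1 Comparing Two Learning Methods

Let $k_1,k_2,\dots$ be the sizes of the blocks in the complex Jordan form of $A$, and define

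$$d(A)=\sum_j\frac{k_j(k_j-1)}2 .$$

**Theorem 1** *SIC is admissible on $\{X,X'\}$ if and only if every eigenvalue of $A=X-X'$ has real part zero and $d(A)\le2$.*

The proof, in Appendix A, gives an explicit correction in every inadmissible case. The threshold between two and three resembles that of Stein (1956) and the characterization of admissible linear estimators by Cohen (1966). Here the place of the dimension is taken by $d(A)$, which measures the shearing of the flow $y\mapsto e^{tA}y$. This flow plays a part similar to that of the diffusion in Brown (1971).

Only $A$ enters the condition. Taking $K=I$, the theorem also classifies the comparisons of two linear smoothers by $C_p$ (Mallows, 1973).

### 4.2 Comparing a Family of Kernel Ridge Regressors

The difference of two distinct matrices of the form (1) is similar to a nonzero symmetric matrix. By Theorem 1, each such comparison can be improved. A criterion must, however, assign one value to each candidate, so the corrections for different pairs have to be compatible. For the ridge parameter they can be made so.

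**Theorem 2** *Fix a positive definite $T$, and let $X_\lambda$ be given by Eq.(1). Let $\kappa$ be the smallest eigenvalue of $K$, and put*

$$Y_\lambda=K^{1/2}(K^2+\lambda T)^{-1}K^{1/2},\qquad \phi(\lambda)=\int_\lambda^\infty \mathrm{eig}_{\min}\Big(-\frac{dY_t}{dt}\Big)\,dt .$$

*There is $a>0$, depending only on $\ell$, such that*

$$C_{X_\lambda}=\mathrm{SIC}_{X_\lambda}-\frac{2\sigma^2\phi(\lambda)}{1+\frac12\log\{1+\langle Ky,y\rangle/(a^2\sigma^2\kappa)\}}$$

*has strictly smaller mean squared error than SIC for every pair $\lambda\ne\lambda'$ and every $z$.*

The conclusion reverses when the regularization matrix is also selected.

**Theorem 3** *Let $\ell\ge2$, and let $\mathcal T$ be a nonempty connected open subset of the symmetric positive definite $\ell\times\ell$ matrices. Then SIC is admissible on $\{(K^2+T)^{-1}K:T\in\mathcal T\}$.*

Theorems 2 and 3 are proved in Appendices B and C. Theorem 3 places no smoothness or invariance condition on the competing criterion, and $\mathcal T$ may be an arbitrarily small ball. On such a family, any modification of SIC other than adding a common term increases the mean squared error for some pair and some target function.

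### 4.3 Size of the Improvement

The next theorem determines how much can be gained uniformly over strong signals.

**Theorem 4** *Suppose that the eigenvalues of $X-X'$ have nonnegative real parts, the largest being $\rho>0$. Every criterion that is never worse than SIC on $\{X,X'\}$ satisfies*

$$\liminf_{\|z\|\to\infty}\,(\log\|z\|)^2\,\{\mathrm{MSE}_{\rm SIC}(X,X';z)-\mathrm{MSE}_C(X,X';z)\}\le4\sigma^4\rho^2,$$

*and some never-worse criterion attains equality.*

The proof is in Appendix D.

## 5. Illustrative Examples

**Ridge parameters.** For $T=K$ we have $X_\lambda=(K+\lambda I)^{-1}$. If $\lambda<\lambda'$, Theorem 4 applies with $\rho=(\kappa+\lambda)^{-1}-(\kappa+\lambda')^{-1}$.

**Different traces.** If $\operatorname{tr}X\ne\operatorname{tr}X'$, some eigenvalue of the difference has nonzero real part. SIC is then inadmissible for that pair, even when $\ell=1$.

**Transposes.** The matrix $X-X^\top$ is skew-symmetric. Hence SIC is admissible on $\{X,X^\top\}$ for every $\ell$.

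**Two groups of examples.** Suppose that two methods differ only in how the sample values of one group affect the coefficients of a disjoint group. Then $A^2=0$ and $d(A)=\operatorname{rank}A$. SIC is admissible for this pair exactly when the rank is at most two.

## 6. Conclusions and Future Prospects

Under Gaussian noise of known variance and an invertible kernel matrix, we determined which pairwise comparisons by SIC can be uniformly improved. Every comparison of two distinct kernel ridge regressors can, and so can all comparisons along a ridge path. For $\ell\ge2$, the comparisons within a connected open family of regularizers cannot be improved jointly.

These results concern the accuracy of estimated error differences over the whole RKHS. They do not bound the error of the selected model. They also leave room for criteria that do much better on a restricted class of targets at a cost elsewhere. Classifying intermediate families, such as diagonal regularizers, remains open.

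The case of unknown variance needs separate treatment, as a short calculation shows. Take $X=(K+\lambda I)^{-1}$ and substitute into SIC the estimator $\hat\sigma^2=\|KXy-y\|^2/(\ell-\operatorname{tr}KX)$ used by Sugiyama and Müller (2002, Eq.(12)). Since $KX=I-\lambda X$, we get $\hat\sigma^2\operatorname{tr}X=\lambda\|Xy\|^2$, and SIC becomes exactly $-\|\hat f_X\|^2_{\mathcal H}$. For $y\neq0$, it then selects the smallest available $\lambda$. This identity concerns $T=K$, whereas their simulations use $T=I$.

## Appendix A. Proof of Theorem 1

Below, $c$ and $c'$ denote positive constants whose values may change.

If all eigenvalues of $A$ are imaginary, its real Jordan form is a direct sum of *chains* $(u_1,\dots,u_k)$ with $u_j\in\mathbb R^e$ and $e\in\{1,2\}$. On a chain it acts by

$$(u_j)_j\mapsto(\Omega u_j+u_{j+1})_j,\qquad u_{k+1}=0,$$

where $\Omega$ is skew-symmetric. The chain contributes $e\,k(k-1)/2$ to $d(A)$.

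### A.1 Admissibility

Suppose that the eigenvalues are imaginary and $d(A)\le2$. We use the method of Blyth (1951), with priors stretched along the chains.

Choose a real Jordan basis $W$, scaled so that $WW^\top\succeq I$. Then $W^{-1}AW=\Omega_0+\mathcal N$, where $\Omega_0$ is skew-symmetric and $\mathcal N$ is the shift along the chains. For $\tau\ge1$, let $E_\tau$ multiply the component $u_j$ of each chain of length $k$ by $\tau^{k-j}$. Then

$$E_\tau^{-1}(\Omega_0+\mathcal N)E_\tau=\Omega_0+\mathcal N/\tau,\qquad \det E_\tau=\tau^{d(A)}.$$

Apply Eq.(5) with $z_0=0$ and $\Sigma=WE_\tau^2W^\top\succeq I$. With $\xi=E_\tau^{-1}W^{-1}y$, the density of $y$ is proportional to $m_\tau=e^{-\|\xi\|^2/2}$, and $s$ becomes $s_\tau=\langle\mathcal N\xi,\xi\rangle/\tau$. A never-worse $\gamma$ therefore satisfies

$$\int\gamma^2m_\tau\,dy\le2\int\gamma s_\tau m_\tau\,dy,\qquad\text{where}\quad\int s_\tau^2m_\tau\,dy\le c\,\tau^{d(A)-2}\le c. \tag{6}$$

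By the Cauchy–Schwarz inequality, $\int\gamma^2m_\tau\le4c$. As $\tau\to\infty$, $m_\tau$ increases to a positive function $m_\infty$, so $\int\gamma^2m_\infty<\infty$. Moreover, $s_\tau\to0$ uniformly on each ball $\|y\|\le R$. Splitting the integral of $\gamma s_\tau m_\tau$ at radius $R$ gives

$$\int\gamma^2m_\infty\le2\sqrt c\,\Big(\int_{\|y\|>R}\gamma^2m_\infty\Big)^{1/2}.$$

Letting $R\to\infty$ shows that $\gamma=0$ almost everywhere.

### A.2 Two Tools for Constructing Corrections

**Lemma 5** *Let $Q:\mathbb R^\ell\to\mathbb R^m$ be linear, with $QA=BQ$ and $QQ^\top\succeq I$. Let $\gamma_0$ be smooth on $\mathbb R^m$, with $\gamma_0,\nabla\gamma_0$ of polynomial growth, and put $h=2D_B\gamma_0-\gamma_0^2$. If $h$ has nonnegative mean under $N(\mu,I)$ for every $\mu$, then $G_A[\gamma_0\circ Q]\ge0$ everywhere. The same holds with strict inequalities.*

**Proof** By Eq.(3), the gain is $\mathrm E_zh(Qy)$. The law $N(Qz,QQ^\top)$ of $Qy$ is a mixture of laws $N(\mu,I)$. ■

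Any surjective $Q$ with $QA=BQ$ can be rescaled to satisfy $QQ^\top\succeq I$.

**Lemma 6** *Let $u\sim N(\mu,I)$. Let $\nu>0$ and $\theta$ be bounded functions of $\|u\|$, with $\theta$ nonincreasing. Then $\mathrm E[\nu\theta]/\mathrm E\nu$ is largest at $\mu=0$.*

**Proof** The likelihood ratio of $\|u\|$ against $\mu=0$ is proportional to the average of $\cosh(\|u\|\langle\mu,e\rangle)$ over unit vectors $e$, so it is nondecreasing. Under the probability measure proportional to $\nu\,dN(0,I)$, its covariance with $\theta$ is therefore nonpositive. ■

We now treat three cases.

### A.3 An Eigenvalue off the Imaginary Axis

Let an eigenvalue have real part $\rho\ne0$. Replacing $(A,\gamma)$ by $(-A,-\gamma)$, we may assume $\rho>0$. A real left eigenvector, or the real and imaginary parts of a nonreal one, gives a surjective $Q$ with $QA=(\rho I+\Omega)Q$ and $\Omega$ skew-symmetric.

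For $u\in\mathbb R^m$, in any dimension $m$, define

$$\Lambda=1+\tfrac12\log(1+\|u\|^2/a^2),\qquad\psi=-1/\Lambda,\qquad\theta=\frac{a^2}{a^2+\|u\|^2}.$$

Then $D_I\psi=(1-\theta)/\Lambda^2$ and $D_\Omega\psi=0$. Hence $\gamma_0=\rho\psi$ gives $h=\rho^2(1-2\theta)/\Lambda^2$.

Under $N(0,I)$ and for small $a$, we have

$$\mathrm E[\theta/\Lambda^2]\le \mathrm E\frac{a^2}{a^2+u_1^2}\le ca,\qquad \mathrm E\Lambda^{-2}\ge \frac{c'}{\log^2(1/a)}.$$

By Lemma 6, if $a$ is small enough depending on $m$, then

$$\mathrm E_{u\sim N(\mu,I)}\big[(1-2\theta)/\Lambda^2\big]>0\quad\text{for all }\mu. \tag{7}$$

Lemma 5 now shows that SIC is inadmissible.

### A.4 Imaginary Spectrum, All Chains of Length at Most Two, and $d(A)\ge3$

Stack the chains of length two and project onto them. This gives $B(p,v)=(\Omega p+v,\Omega v)$ on $\mathbb R^d\times\mathbb R^d$, with $d=d(A)$ and $\Omega$ skew-symmetric. The terms containing $\Omega$ do not change inner products. Define

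$$N=1+a^2\|p\|^2+\|p\|^2\|v\|^2-\langle p,v\rangle^2,\qquad\gamma_0=a^2\langle p,v\rangle/N.$$

This is a damped multiplier of the kind used by Morawetz (1968). Since $D_B\langle p,v\rangle=\|v\|^2$ and $D_BN=2a^2\langle p,v\rangle$,

$$h=2a^2\|v\|^2/N-5a^4\langle p,v\rangle^2/N^2 .$$

Let $(p,v)\sim N(\mu,I)$ and condition on $p\neq0$. Split $v$ into its coordinate $t$ along $p$ and its orthogonal component $w\in\mathbb R^{d-1}$. These are independent Gaussians with identity covariance. Put $b^2=a^2+\|p\|^{-2}$ and $\nu=(b^2+\|w\|^2)^{-1}$. Then $N=\|p\|^2/\nu$, and

$$h\ge\frac{a^2t^2}{\|p\|^2}\,(2\nu-5a^2\nu^2).$$

It suffices to show that $a^2\mathrm E\nu^2/\mathrm E\nu\le2/5$ for all $b\ge a$. By Lemma 6, we may take $w$ centered. The ratio is then $(a/b)^2r(b)$, where

$$r(b)=\frac{\mathrm E[(b^2\nu)^2]}{\mathrm E[b^2\nu]}\le1 .$$

We claim that $r(b)\to0$ as $b\to0$. For any $\eta>0$,

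$$(b^2\nu)^2\le\eta\, b^2\nu+\mathbf 1\{\|w\|^2\le b^2/\eta\}.$$

The indicator has mean $O(b^{d-1})$. On the other hand, $\mathrm E[b^2\nu]/b^{d-1}=b^{3-d}\mathrm E\nu\to\infty$. This is immediate for $d>3$, and for $d=3$ it follows from $\mathrm E\|w\|^{-2}=\infty$. Thus $\limsup r(b)\le\eta$, which proves the claim.

The ratio is at most $a$ when $b\ge\sqrt a$, and at most $\sup_{b\le\sqrt a}r(b)$ otherwise. Both bounds are below $2/5$ for small $a$, so Lemma 5 applies.

### A.5 Imaginary Spectrum and a Chain of Length at Least Three

Project onto the last three components of the chain, so that

$$B(p,v,w)=(\Omega p+v,\ \Omega v+w,\ \Omega w).$$

Both $J=\|v\|^2-2\langle p,w\rangle$ and $\chi=\frac a3e^{-\|w\|^2/2}$ are annihilated by $D_B$. For $0<a<1$, define

$$N=(1+a^2\|p\|^2+J^2)^{1/2},\qquad\gamma_0=\chi\langle v,w\rangle/N.$$

Then

$$D_B\gamma_0=\chi\left\{\frac{\|w\|^2}N-\frac{a^2\langle p,v\rangle\langle v,w\rangle}{N^3}\right\}.$$

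We have $\|v\|^2\le|J|+2\|p\|\|w\|\le N(1+2\|w\|/a)$ and $\chi\cdot(1+2\|w\|/a)\le1$. Hence $\gamma_0^2\le\chi\|w\|^2/N$. Using the first bound on $\|v\|^2$ again, together with $a\|p\||J|\le N^2/2$, we obtain

$$h\ge\frac\chi N\left\{\|w\|^2-a\|w\|-\frac{4a^2\|p\|^2}{N^2}\|w\|^2\right\}. \tag{8}$$

Under $N(\mu,I)$, condition on $p\ne0$, on $v$, and on the component of $w$ orthogonal to $p$. Let $t$ be the remaining coordinate of $w$. Then $\|w\|^2=P(t)$, where $P(t)$ is $t^2$ plus a nonnegative constant. Also $N=2\|p\|n(t)$, where

$$n(t)=\{b^2+(t-r)^2\}^{1/2},\qquad r=\frac{\|v\|^2}{2\|p\|},\qquad b=\frac{(1+a^2\|p\|^2)^{1/2}}{2\|p\|}\ge\frac a2 .$$

The density of $t$ times $\chi$ is proportional to $\omega(t)=e^{-(t-t_0)^2}$ for some $t_0$. Put $Z=\int P\omega/n\,dt$. By Eq.(8), it suffices to prove

$$\int\frac{a\sqrt P\,\omega}n\,dt\le c\sqrt a\,Z,\qquad\int\frac{a^2P\omega}{n^3}\,dt\le\Big(a+\frac c{\log(1/a)}\Big)Z, \tag{9}$$

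with an absolute constant $c$.

*First bound.* By reflection, assume $t_0\ge0$; the argument does not use the sign of $r$. For $|t|\le1$,

$$\omega(t+2)\ge e^{-8}\omega(t),\qquad n(t+2)\le n(t)+2\le5n(t)/a,\qquad P(t+2)\ge1 .$$

For $|t|>1$, we have $P(t)\ge1$. It follows that $\int\omega/n\le cZ/a$. The bound now follows from $a\sqrt P\le(\sqrt aP+a^{3/2})/2$.

*Second bound.* The region $n\ge\sqrt a$ contributes at most $aZ$. The remaining region is empty unless $b<\sqrt a$, and it lies in $|t-r|\le\sqrt a$. Suppose that $b<\sqrt a$, and let $M$ be the maximum of $P\omega$ on this interval. The remaining contribution is at most

$$a^2M\int n^{-3}dt=2a^2M/b^2\le8M .$$

For $\sqrt a\le\delta\le1$, let $I_\delta=[r+\delta,r+2\delta]$ if $t_0\ge r$, and let it be the mirror image about $r$ otherwise. On $I_\delta$,

$$n\le3\delta,\qquad \omega\ge e^{-4}\max_{|t-r|\le\delta}\omega(t).$$

Equivalence of norms on the space of quadratic polynomials, after an affine change of variable, gives

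$$\delta^{-1}\int_{I_\delta}P\,dt\ge c'\max_{|t-r|\le\delta}P(t).$$

Thus $\int_{I_\delta}P\omega/n\ge c'M$. Summing over the nonoverlapping intervals with $\delta=2^j\sqrt a\le1$, $j\ge0$, yields $Z\ge c'M\log(1/a)$. This proves Eq.(9), and Lemma 5 applies for small $a$.

Sections A.3–A.5 cover every matrix that violates the condition of the theorem, and each produces a nonzero correction. ■

## Appendix B. Proof of Theorem 2

The matrix $-dY_t/dt$ is positive definite, and its integral over $[\lambda,\infty)$ is $Y_\lambda$. Hence $\phi$ is finite and strictly decreasing. For $\lambda<\lambda'$,

$$B:=Y_\lambda-Y_{\lambda'}\succeq\rho I,\qquad\text{where }\rho=\phi(\lambda)-\phi(\lambda')>0.$$

The matrix $Q=(K/\kappa)^{1/2}$ satisfies $QQ^\top\succeq I$ and $Q(X_\lambda-X_{\lambda'})=BQ$. The correction for this pair is $\rho\psi(Qy)$, with $\psi$ as in Section A.3 and $m=\ell$.

Since $\nabla\psi(u)$ is a nonnegative multiple of $u$, we have $D_B\psi\ge\rho D_I\psi$. Therefore $h\ge\rho^2(1-2\theta)/\Lambda^2$. Eq.(7) and Lemma 5 give a strictly positive gain. ■

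## Appendix C. Proof of Theorem 3

Let $\{\gamma_X\}$ be the corrections of a never-worse criterion.

**Reduction to symmetric matrices.** Put $Q=(K/\|K\|)^{1/2}$. As $T$ ranges over $\mathcal T$, the matrix

$$Y=QXQ^{-1}=K^{1/2}(K^2+T)^{-1}K^{1/2}$$

ranges over a connected open set $\mathcal U$ of symmetric matrices. Apply Eq.(5) with $\Sigma=Q^{-2}\succeq I$ and $z_0=Q^{-1}\mu$. Then $u=Qy\sim N(\mu,I)$, and

$$s=\langle(Y-Y')u,u-\mu\rangle-\operatorname{tr}(Y-Y').$$

Hence the functions $\gamma_Y(u)=\gamma_X(Q^{-1}u)$ are never-worse corrections for the family $\mathcal U$. We work with this family and write $y,z$ again for $u,\mu$.

**Linearization.** Subtract one fixed $\gamma_{Y_0}$ from all the corrections. By Eq.(2), the map $Y\mapsto\gamma_Y$ is Lipschitz from $\mathcal U$ into $L^2(N(0,I))$. A Lipschitz map from an open subset of a Euclidean space into a Hilbert space is differentiable almost everywhere (Rademacher's theorem; see Benyamini and Lindenstrauss, 2000, Chapter 6). If the derivative vanishes almost everywhere and the domain is connected, the map is constant. So it suffices to show that the derivative is zero wherever it exists.

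Let $A\mapsto\dot\gamma_A$ be the derivative at such a point $Y$. It is linear in the symmetric matrix $A$. The quotients $\delta_t=(\gamma_{Y+tA}-\gamma_Y)/t$ satisfy $\mathrm E_z(S_A-\delta_t)^2\le\mathrm E_zS_A^2$ for all $z$, and a subsequence converges to $\dot\gamma_A$ almost everywhere. By Fatou's lemma,

$$G_A[\dot\gamma_A](z)\ge0\quad\text{for all symmetric }A\text{ and all }z .$$

Symmetric matrices are spanned by those supported on a pair of coordinates. We may therefore restrict $A$ to one such $2\times2$ block. We set the other coordinates of $z$ to zero and regard $z$ as a point of $\mathbb R^2$.

**Averaging.** With $R$ uniformly distributed on the orthogonal group $O(2)$, define

$$\bar\Gamma_A(z)=\int\mathrm E_{Rz}\dot\gamma_{RAR^\top}\,dR,\qquad V_A(z)=\int\mathrm E_{Rz}\dot\gamma^2_{RAR^\top}\,dR .$$

Eq.(4), the chain rule and Jensen's inequality give

$$2L_A\bar\Gamma_A\ge V_A\ge\bar\Gamma_A^2. \tag{10}$$

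Write $\bar\Gamma_A(z)=\operatorname{tr}(AH(z))$ with $H$ symmetric. Then $H$ is smooth and $H(Rz)=RH(z)R^\top$. The reflection fixing $z$ shows that $z$ is an eigenvector of $H(z)$. Consequently, with $q=\|z\|^2/2$,

$$\bar\Gamma_A(z)=\alpha(q)\langle Az,z\rangle+\beta(q)\operatorname{tr}A$$

for smooth functions $\alpha,\beta$ on $(0,\infty)$. Since $H$ is even and $H(0)$ is a multiple of the identity, $\alpha$ is bounded near zero.

**Directions of trace zero.** Let $A_0=\operatorname{diag}(1,-1)$ and $\zeta=z_1^2-z_2^2$. Direct differentiation gives

$$L_{A_0}\bar\Gamma_{A_0}=(\alpha'+\alpha'')\zeta^2+8q\alpha'+4(q+1)\alpha. \tag{11}$$

Suppose that $\dot\gamma_A\ne0$ for some $A$ of trace zero. Such an $A$ is a multiple of some $RA_0R^\top$. By continuity in $R$, we then have $V_{A_0}>0$ everywhere.

First take $z_1=z_2$, so that $\zeta=0$. Eqs.(10) and (11) give $8q\alpha'+4(q+1)\alpha>0$. Thus $\sqrt q\,e^{q/2}\alpha$ increases strictly from zero, and $\alpha>0$. For $F=2q\alpha$, the same inequality gives $F'>-F/2$. Hence

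$$U:=F+F'>F/2>0 .$$

Next take $z_2=0$, so that $\zeta=2q$ and $\bar\Gamma_{A_0}=F$. The right-hand side of Eq.(11) equals $2qU'+2F/q$, and Eq.(10) gives

$$U'\ge\frac{F^2}{4q}-\frac F{q^2}. \tag{12}$$

In particular $U'\ge-2U/q^2$, so $U\ge e^{-2}U(1)$ on $[1,\infty)$. Also, since $(e^qF)'=e^qU$ and $F>0$,

$$F(q)\ge\int_{q-1}^qe^{t-q}U(t)\,dt\ge\tfrac12\min_{[q-1,q]}U\qquad(q>1). \tag{13}$$

Thus $F$ is bounded away from zero on $[2,\infty)$. By Eq.(12), there is $q_0\ge2$ such that $U'\ge F^2/(8q)>0$ for $q\ge q_0$.

For $q\ge q_0$, Eq.(13) now gives $F\ge U(q)/2$ on $[2q,4q]$. Therefore

$$U(4q)\ge U(q)+\frac{\log2}{32}U(q)^2 .$$

It follows that $U(4^jq_0)$ grows faster than every exponential in $j$. But Eq.(2) gives $U(q)\le2F(2q)\le c\sqrt q$. This contradiction shows that $\dot\gamma_A=0$ whenever $\operatorname{tr}A=0$.

**The remaining direction.** We now have $\dot\gamma_A=(\operatorname{tr}A)g$ for a single function $g$, and $\alpha=0$. Put $V(z)=\int\mathrm E_{Rz}g^2\,dR$. Eq.(10) with $A=I+tA_0$ reads

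$$L_I\beta+tL_{A_0}\beta\ge V\qquad\text{for all }t\in\mathbb R.$$

Hence $L_{A_0}\beta=(\beta'+\beta'')\zeta$ vanishes, and $\beta'$ is a multiple of $e^{-q}$. Then $L_I\beta=2q(\beta'+\beta'')+2\beta'=2\beta'$, so $e^qV$ is bounded. However,

$$e^qV(z)=\mathrm E_0\Big[g(y)^2\int e^{\langle Rz,y\rangle}dR\Big].$$

For almost every $y$, the inner integral increases to infinity with $\|z\|$. Monotone convergence forces $g=0$, so the derivative vanishes. ■

## Appendix D. Proof of Theorem 4

**Attainment.** Use the correction of Section A.3 for an eigenvalue with real part $\rho$. Its gain is $\rho^2\mathrm E_z[(1-2\theta)/\Lambda^2]$, evaluated at $u=Qy$. This is a positive continuous function of $Qz$.

The integrand is bounded, and the event $\|Q\epsilon\|>\|Qz\|/2$ has exponentially small probability. Hence the gain equals $(\rho^2+o(1))/\log^2\|Qz\|$ as $\|Qz\|\to\infty$. Since $\|Qz\|\le c\|z\|$, we obtain

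$$\liminf_{\|z\|\to\infty}(\log\|z\|)^2G_A[\gamma](z)\ge\rho^2 .$$

**Upper bound.** We use a differential inequality in the manner of Hodges and Lehmann (1951). Suppose that $G_A[\gamma]\ge0$ everywhere, and that $G_A[\gamma]\ge g/\log^2\|z\|$ for $\|z\|\ge R_0>1$, with a constant $g>\rho^2$.

Fix $0<\eta<1$. The spectral assumption provides $c_\eta$ such that

$$\|e^{-tA}\|\le c_\eta e^{\eta t},\qquad\|e^{tA}\|\le c_\eta e^{(\rho+\eta)t}\qquad(t\ge0).$$

For $0\le t\le\tau$, put $W_t=c_\eta e^{2\eta\tau}e^{tA}$ and $\Sigma_t=W_tW_t^\top$. The singular values of $W_t$ lie between $e^{\eta\tau}$ and $c_\eta^2e^{2\eta\tau+(\rho+\eta)t}$. For large $\tau$, uniformly in $t$, a vector $z\sim N(0,\Sigma_t-I)$ therefore satisfies

$$R_0\le\|z\|\le e^{3\eta\tau+(\rho+\eta)t}$$

with probability at least $1-\eta$.

Let $b(t)$ be the mean of $\gamma$ under $N(0,\Sigma_t)$. Since $\Sigma_t'=A\Sigma_t+\Sigma_tA^\top$, the function $s$ in Eq.(5) is the $t$-derivative of the log density of this law. Thus $b'=\mathrm E[\gamma s]$. Eq.(5) and Jensen's inequality give

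$$2b'(t)\ge b(t)^2+\frac{\varkappa}{(t+t_0)^2},\qquad t_0=\frac{3\eta\tau}{\rho+\eta},\qquad\varkappa=\frac{(1-\eta)g}{(\rho+\eta)^2}.$$

For small $\eta$, we have $\varkappa>1$. The function $v(t)=1+(t+t_0)b(t)$ satisfies $2(t+t_0)v'\ge v^2+\varkappa-1$. Separating variables on $[0,\tau]$ yields

$$\log\Big(1+\frac{\rho+\eta}{3\eta}\Big)\le\int_{\mathbb R}\frac{2\,dv}{v^2+\varkappa-1}=\frac{2\pi}{\sqrt{\varkappa-1}} .$$

As $\eta\to0$, the left-hand side diverges while $\varkappa\to g/\rho^2>1$, which is a contradiction. Restoring $\sigma$ and converting gains to mean squared errors multiplies the constant by $4\sigma^4$. ■
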